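# Approximation by sums of piecewise constants on fixed partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct $n$ partitions of the unit cube in $\mathbb R^d$, independent of $f$, on which a sum of $n$ piecewise constants approximates every $f\in W_p^n$ with the order $N^{-n/(dH_n)}$ in $L_p$. Here $N$ is the total number of cells and $H_n=1+\frac12+\dots+\frac1n$. The cells are finite unions of cubes and are not convex. The exponent is optimal up to the factor $H_n$, whereas with convex cells it cannot exceed $1$ for any $n$. For $f\in C^n$, the same order is attained by combining, at each point, only $n$ of $N$ stored values of $f$. Among all linear rules of this kind with $d\ge2$, the exponent is optimal up to a factor $C_d(\ln n)^{1/d}$, and up to a factor $1+o(1)$ if $n\to\infty$ and $d/\ln n\to\infty$. Finally, for each fixed $r$, piecewise constants on $\mathcal O(\log\log N)$ fixed non-convex partitions attain the order $N^{-r/d}$ of the Kolmogorov width of $W_p^r$ in $L_p$.

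## 1 Introduction

Throughout, $\Omega=(0,1)^d$ and $1\le p\le\infty$. By a *partition* we mean a finite family of disjoint measurable sets, its *cells*, that cover $\Omega$ up to a null set. Write $\Pi_k$ for the polynomials of total degree less than $k$. For a system $\mathcal P=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$ of partitions, let $|\mathcal P|$ be the total number of cells, and put

$$S_k(\mathcal P)=\Big\{\sum_{\nu=1}^n\sum_{\omega\in\Delta^{(\nu)}}q_{\nu,\omega}\chi_\omega:\ q_{\nu,\omega}\in\Pi_k\Big\},\qquad E_k(f,\mathcal P)_p=\inf_{s\in S_k(\mathcal P)}\|f-s\|_p .$$

On one convex partition with $N$ cells, even one adapted to $f$, piecewise constants saturate at the order $N^{-2/(d+1)}$ and piecewise linear polynomials at $N^{-2/d}$ [5], see also [6]. Davydov and Rabarison [7] showed that several overlaying convex partitions do better, and that they need not depend on $f$. They obtained $N^{-2/(d+1)}$ on $W_p^2$ with piecewise constants on $d$ fixed partitions, and $N^{-6/(2d+1)}$ on $W_p^3$ with piecewise linear polynomials on $\binom{d+1}2$ fixed partitions. This raises the question of how much approximation order $n$ fixed partitions can provide.

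If partitions may depend on $f$, a restriction such as convexity is needed to exclude cells cut out by the level sets of $f$. For fixed partitions no restriction is needed, and we impose none. Let $\alpha_k(n,d)$ be the supremum of all $\alpha$ for which there are $r$, $C$ and, for infinitely many $N$, systems $\mathcal P_N$ of $n$ partitions such that

$$|\mathcal P_N|\le N,\qquad E_k(f,\mathcal P_N)_p\le CN^{-\alpha}\|f\|_{C^r}\quad\text{for all } f\in C^r(\overline\Omega).$$

Our bounds hold for every $p$, which we omit from the notation.

For $d=1$, sums of piecewise constants with non-convex cells are known in computer arithmetic as table-lookup-and-addition methods [9, 11, 12]. The bipartite method has the exponent $3/2$, and its multipartite refinements, which use first order Taylor expansions, approach the exponent $2$. Tabulating each monomial of a Taylor expansion of order $r$ separately would take at least $\dim\Pi_r=\binom{r-1+d}d$ partitions.

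We show that in every dimension the exponent grows almost linearly with $n$ (Algorithm 1, Theorems 1 and 3):

$$\frac n{dH_n}\le\alpha_1(n,d)\le\frac nd,\qquad\quad\alpha_1(n,d)\le\alpha_k(n,d)\le kn. \tag{1}$$

Thus, for sufficiently smooth functions, the order $N^{-r/d}$ needs only $\mathcal O(r\log r)$ piecewise constants, whatever the dimension. For example, nine fixed partitions give an exponent above $3/d$ on $W^9_p$ for all $d$. Giving up convexity is essential, since with convex cells the exponent is at most $k$ for every $n$.

The construction also applies when the smoothness is prescribed. On $W_p^r$, a number of partitions proportional to $L$ gives the exponent $(1-2^{-L})r/d$ (Algorithm 2 and Theorem 2). On the class $W_p^3$ of [7], the order $N^{-6/(2d+1)}$ is therefore exceeded by $\mathcal O(\log d)$ piecewise constants on non-convex partitions.

The constants can be taken to be multiples of point values of $f$, which leads to a second question. An *$n$-point rule with $N$ nodes* is an operator

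$$Rf(x)=\sum_{\nu=1}^n\lambda_\nu(x)f(y_\nu(x)),\qquad x\in\Omega, \tag{2}$$

where $G\subset\overline\Omega$ has at most $N$ points, and $\lambda_\nu:\Omega\to\mathbb R$ and $y_\nu:\Omega\to G$ are measurable and independent of $f$. Define $\alpha_*(n,d)$ in the same way as $\alpha_k(n,d)$, with $\|f-R_Nf\|_p$ as the error.

The classical route to the exponent $r/d$ is exactness on $\Pi_r$. This forces $n\ge\dim\Pi_r$, because some fixed set of $n$ nodes is used on a set of positive measure, and no nonzero polynomial in $\Pi_r$ can then vanish at these nodes. For fixed $d$, this route yields exponents of size $n^{1/d}$. We prove (Theorems 1 and 4) that for $n,d\ge2$,

$$\frac n{dH_n}\le\alpha_*(n,d)\le C_d\,\frac n{(\ln n)^{1-1/d}}, \tag{3}$$

and that

$$\alpha_*(n,d)=(1+o(1))\,\frac n{d\ln n}\qquad\text{if } n\to\infty\text{ and }d/\ln n\to\infty. \tag{4}$$

In particular, a logarithmic loss is unavoidable for such rules. We do not close the logarithmic gaps in (1) and, for fixed $d$, in (3). All results concern orders as $N\to\infty$, and the constants in the error bounds grow rapidly with $n$ and $d$.

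Several ingredients come from other subjects. Treating digits as the coefficients of a polynomial that is evaluated and then interpolated is Toom's idea [14]. Splitting an argument into blocks of digits of growing length goes back to Brent [4]. Curves through a query point and many stored points are used to evaluate polynomials over finite fields in [2, 3]. The harmonic sum, and the entropy argument behind (4), parallel priority encoding and symmetric multilevel diversity coding [1, 15]. The use of macro-cells with auxiliary polynomials follows [7].

Section 2 gives the basic algorithm and Section 3 its multilevel version. Section 4 bounds the order for arbitrary partitions, and Section 5 does so for the rules (2).

We use the Bramble–Hilbert lemma in the following form [8]. If $\omega$ is a cube of edge length $h$ and $f\in W_p^r(\omega)$, then there is $q\in\Pi_r$ with

$$|f-q|_{W_p^l(\omega)}\le C_{d,r}\,h^{r-l}|f|_{W_p^r(\omega)},\qquad l=0,\dots,r. \tag{5}$$

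## 2 Sums of piecewise constants

We attach to each $x$ a polynomial curve that passes very close to $x$, but whose position at each of $n$ fixed parameter values lies in a small set independent of $x$. Later digits of $x$ are carried by polynomials of higher degree and smaller amplitude.

Fix integers $r\ge2$ and $D\ge1$, and set

$$n=(r-1)D+1,\qquad\kappa=\sum_{j=1}^{r-1}\frac1{jD+1},\qquad g=\operatorname{lcm}\{jD+1:\ 1\le j\le r-1\}.$$

**Algorithm 1.** *Let $b\ge2$ be an integer and $m=b^g$. For $j=1,\dots,r-1$, cut $\{jg+1,\dots,(j+1)g\}$ into blocks $I$ of $jD+1$ consecutive integers, called the blocks of level $j$. For $u\in[0,1)$ with base $b$ expansion $u=\sum_{i\ge1}u_ib^{-i}$ (the terminating one if there are two), put*

$$p_{I,u}(t)=\sum_{i\in I}u_i\,t^{\,i-\min I},\qquad\gamma_u(t)=\frac{\lfloor mu\rfloor}m+\sum_Ib^{-\min I}p_{I,u}(t),$$

*where the last sum is over the blocks of all levels. For $x\in\Omega$ and $\nu=1,\dots,n$, put*

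$$a(x)=\Big(\frac{\lfloor mx_i\rfloor}m\Big)_{i=1}^d,\qquad\gamma_x=(\gamma_{x_1},\dots,\gamma_{x_d}),\qquad y_\nu(x)=\gamma_x(\nu/n).$$

*Let $\Delta^{(\nu)}$ consist of the level sets of $x\mapsto(a(x),y_\nu(x))$, and set $\mathcal P_b=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$.*

Each cell is a union of cubes of edge length $m^{-r}$ inside one macro-cell of edge length $1/m$. Let

$$\lambda_\nu=\prod_{\mu\ne\nu}\frac{n/b-\mu}{\nu-\mu},\qquad\nu=1,\dots,n,$$

be the values at $t=1/b$ of the Lagrange polynomials for the nodes $1/n,\dots,n/n$. These weights do not depend on $x$, and $|\lambda_\nu|\le n^{n-1}$.

For example, if $d=1$ and $n=r=2$, then

$$\gamma_u(t)=u_1b^{-1}+u_2b^{-2}+b^{-3}(u_3+u_4t).$$

The nodes $\gamma_u(\frac12)$ and $\gamma_u(1)$ each take $\mathcal O(b^3)$ values, and together they determine four digits of $u$.

In this section $C$ denotes constants depending only on $d$, $r$ and $D$.

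**Lemma 1.** *We have $|\mathcal P_b|\le Cm^{d(1+\kappa)}$ and $y_\nu(x)-a(x)\in[0,2n/m]^d$. If $x\in\Omega$ and $q(z)=\sum_{|\beta|<r}c_\beta(z-a(x))^\beta$, then*

$$\Big|q(x)-\sum_{\nu=1}^n\lambda_\nu q(y_\nu(x))\Big|\le Cm^{-r}\sum_\beta|c_\beta|. \tag{6}$$

*Proof.* The number $p_{I,u}(\nu/n)$ is an integer multiple of $n^{1-n}$ in $[0,n(b-1)]$, so it takes at most $n^nb$ values. There are $g\kappa$ blocks. Hence

$$|\Delta^{(\nu)}|\le\big(m(n^nb)^{g\kappa}\big)^d\le Cm^{d(1+\kappa)}.$$

Grouping the blocks by level gives

$$\gamma_x(t)-a(x)=\sum_{j=1}^{r-1}m^{-j}\xi_j(t). \tag{7}$$

Each component of $\xi_j$ is a polynomial of degree at most $jD$, and on $[0,1]$ it lies between $0$ and $n(b-1)\sum_{i\ge1}b^{-i}=n$. This proves the assertion about $y_\nu(x)-a(x)$.

By (7), for $|\beta|<r$ the function $(\gamma_x(t)-a(x))^\beta$ is a sum of at most $C$ terms $m^{-J}\pi(t)$, where $\pi$ is a polynomial with

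$$\deg\pi\le JD,\qquad|\pi|\le n^{r-1}\ \text{ on }[0,1].$$

If $J\le r-1$, then $\deg\pi\le n-1$, so that $\pi(1/b)=\sum_\nu\lambda_\nu\pi(\nu/n)$. If $J\ge r$, then the term is bounded by $Cm^{-r}$ on $[0,1]$. Thus (6) holds with $q(\gamma_x(1/b))$ in place of $q(x)$.

Finally, $\gamma_x(1/b)$ is obtained by truncating each coordinate of $x$ after $rg$ digits. Therefore $|x-\gamma_x(1/b)|_\infty\le m^{-r}$, and (6) follows. □

**Theorem 1.** *Let $\alpha=r/(d(1+\kappa))$. The system $\mathcal P_b$ of $n=(r-1)D+1$ partitions generated by Algorithm 1 satisfies*

$$E_1(f,\mathcal P_b)_p\le Cm^{-r}\|f\|_{W_p^r(\Omega)}\le C|\mathcal P_b|^{-\alpha}\|f\|_{W_p^r(\Omega)},\qquad f\in W_p^r(\Omega). \tag{8}$$

*If $m\ge4n$, then there is also an $n$-point rule $R$ with at most $Cm^{d(1+\kappa)}$ nodes and the constant weights $\lambda_\nu$ such that*

$$\|f-Rf\|_\infty\le Cm^{-r}\|f\|_{C^r},\qquad f\in C^r(\overline\Omega). \tag{9}$$

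*Proof.* On each macro-cell $\omega$, with lower corner $a$, choose $q(z)=\sum c_\beta(z-a)^\beta$ according to (5), and put

$$s(x)=\sum_{\nu=1}^n\lambda_\nu q(y_\nu(x)),\qquad x\in\omega.$$

The $\nu$-th term is constant on each cell of $\Delta^{(\nu)}$, so $s\in S_1(\mathcal P_b)$. Equivalence of norms on $\Pi_r$, scaling and (5) give

$$|\omega|^{1/p}|c_\beta|\le C\|\partial^\beta q\|_{L_p(\omega)}\le C\|f\|_{W_p^r(\omega)}.$$

Hence (5) and (6) imply

$$\|f-s\|_{L_p(\omega)}\le\|f-q\|_{L_p(\omega)}+\|q-s\|_{L_p(\omega)}\le Cm^{-r}\|f\|_{W_p^r(\omega)}.$$

Summing $p$-th powers over $\omega$, or taking the maximum if $p=\infty$, proves the first inequality in (8). The second follows from the cell count in Lemma 1.

For $x\in(0,\frac12]^d$ and $m\ge4n$, the nodes $y_\nu(x)$ lie in $\overline\Omega$, and we set $Rf(x)=\sum_\nu\lambda_\nu f(y_\nu(x))$. Let $q\in\Pi_r$ be the Taylor polynomial of $f$ at $a(x)$. Then $|f-q|\le Cm^{-r}\|f\|_{C^r}$ at $x$ and at each $y_\nu(x)$, so (6) gives the bound (9) at $x$. We extend the rule to $\Omega$ by the reflections $x_i\mapsto1-x_i$. It has at most $2^d|\mathcal P_b|$ nodes. □

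For $D=1$ we have $r=n$ and $1+\kappa=H_n$. This proves the lower bounds in (1), (3) and (4), the case $n=1$ of (1) being classical. For $r=2$ and $n=d$, Theorem 1 gives the exponent $2/(d+1)$ of [7, Theorem 2].

## 3 Sums of piecewise constants on several levels

Let $r\ge1$, and let $n_0$ be the least integer with $n_0/H_{n_0}\ge8r$. Then $n_0=\mathcal O(r\log(r+1))$, independently of $d$. Constants in this section depend only on $d$ and $r$.

For every $\tau\ge1$ there is a system $\mathcal Q_\tau$ of $n_0$ partitions with

$$|\mathcal Q_\tau|\le C\tau^d,\qquad E_1(q,\mathcal Q_\tau)_p\le C\tau^{-8r}\|q\|_p\quad\text{for all }q\in\Pi_r. \tag{10}$$

Indeed, apply Theorem 1 with $D=1$, with $n_0$ in place of $r$, and with the least $b\ge2$ such that $m^{H_{n_0}}\ge\tau$. Then use the equivalence of norms on $\Pi_r$. By scaling, (10) holds on any cube.

**Algorithm 2.** *Given integers $L\ge1$ and $J\ge2^L$, set $j_0=0$ and $j_l=\lceil2^{l-L}J\rceil$ for $l=1,\dots,L$. For each $l=0,\dots,L-1$, split $\Omega$ into cubes of edge length $2^{j_l-J}$, and place in each cube a scaled copy of $\mathcal Q_{\tau_l}$, where $\tau_l=2^{j_{l+1}/4}$. For each $l$, these copies together form $n_0$ partitions of $\Omega$. Let $\mathcal P$ be the system of all $Ln_0$ partitions.*

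**Theorem 2.** *For all integers $L,N\ge1$ there is a system $\mathcal P$ of at most $Ln_0$ partitions, with $|\mathcal P|\le N$, such that*

$$E_1(f,\mathcal P)_p\le CN^{-(1-2^{-L})r/d}\|f\|_{W_p^r(\Omega)}\quad\text{for all }f\in W_p^r(\Omega), \tag{11}$$

*where $C$ depends only on $d$ and $r$. In particular, $\mathcal O(n_0\log\log N)$ partitions give the order $N^{-r/d}$.*

*Proof.* Consider the system of Algorithm 2. For $l\ge1$ we have $j_l\ge2^l$ and $j_{l+1}\le2j_l$. Therefore

$$|\mathcal P|\le C\sum_{l=0}^{L-1}2^{d(J-j_l+j_{l+1}/4)}\le C2^{dJ}\Big(2^{dj_1/4}+\sum_{l=1}^{L-1}2^{-dj_l/2}\Big)\le C_0\,2^{dJ(1+2^{-L-1})}. \tag{12}$$

Let $\|f\|_{W_p^r(\Omega)}=1$. For $l<L$, (5) provides a piecewise polynomial $F_l$ of order $r$ on the cubes of level $l$ with $\|f-F_l\|_p\le C2^{r(j_l-J)}$. This also holds for $F_L=0$, since $j_L=J$. The meshes are nested, so $F_l-F_{l+1}$ is a polynomial on each cube of level $l$, and (10) gives

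$$E_1(F_l-F_{l+1},\mathcal P)_p\le C\tau_l^{-8r}2^{r(j_{l+1}-J)}=C2^{-rJ}2^{-rj_{l+1}}.$$

Since $f=(f-F_0)+\sum_{l<L}(F_l-F_{l+1})$, we obtain $E_1(f,\mathcal P)_p\le C2^{-rJ}$.

For bounded $N$, (11) holds with the zero approximant. For larger $N$, let $J$ be the largest integer for which the right-hand side of (12) is at most $N$. Once $N$ exceeds a bound depending only on $d$ and $r$, we have $J\ge(\log_2N)/(2d)\ge2$.

If $2^L\le(\log_2N)/(2d)$, then Algorithm 2 applies, and $2^{-rJ}\le CN^{-(1-2^{-L})r/d}$. Otherwise we replace $L$ by the largest $L'$ with $2^{L'}\le(\log_2N)/(2d)$. Then $N^{2^{-L'}}\le2^{4d}$, and the error is at most $CN^{-r/d}$. □

The order $N^{-r/d}$ is that of the Kolmogorov width of the unit ball of $W_p^r$ in $L_p$, see [13]. No linear space of dimension $N$ does better. For $r=3$, the exponent in (11) exceeds $6/(2d+1)$ as soon as $2^L>2d+1$.

## 4 Saturation for sums of piecewise polynomials

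The upper bounds in (1), and the limit for convex cells, follow by counting.

**Theorem 3.** *Let $\mathcal P$ be a system of $n$ partitions with $|\mathcal P|\le N$. Then*

$$\max_{1\le i\le d}E_1(x_i,\mathcal P)_1\ge cN^{-n/d},\qquad E_k(x_1^k,\mathcal P)_1\ge cN^{-kn}.$$

*If all cells are convex, then $E_k(x_1^k,\mathcal P)_1\ge cN^{-k}$. Here $c>0$ depends only on $d$ and $k$.*

*Proof.* The common refinement of the partitions has at most $N^n$ cells. Suppose that $s_i\in S_1(\mathcal P)$ and $\|x_i-s_i\|_1\le\varepsilon$ for all $i$. Then $\sum_i|x_i-s_i|\le2d\varepsilon$ on a set of measure at least $\frac12$. The part of this set in one cell of the refinement lies in a cube of edge length $4d\varepsilon$. Hence $\frac12\le N^n(4d\varepsilon)^d$.

Now let $s\in S_k(\mathcal P)$ and $\|x_1^k-s\|_1\le\varepsilon$. On almost every line parallel to the first axis, $x_1^k-s$ agrees at almost every point with one of at most $M=N^n$ monic polynomials of degree $k$. For convex cells we can take $M=2N+1$, since each cell meets the line in an interval. A monic polynomial of degree $k$ has modulus at most $2\varepsilon$ only within distance $(2\varepsilon)^{1/k}$ of its complex zeros. Thus $\frac12\le2kM(2\varepsilon)^{1/k}$. □

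## 5 Saturation for rules based on point values

**Theorem 4.** *For $n,d\ge2$,*

$$\alpha_*(n,d)\le C_d\,\frac n{(\ln n)^{1-1/d}}, \tag{13}$$

*where $C_d$ depends only on $d$. If $n\to\infty$ and $d/\ln n\to\infty$, then*

$$\alpha_*(n,d)\le(1+o(1))\frac n{d\ln n}. \tag{14}$$

The proof shows that $s$ randomly chosen nodes out of $y_1(x),\dots,y_n(x)$ reveal an amount of information about $x$ proportional to $s$. Each scale of $s$ then uses up a separate share of the entropy of a single node, which is at most $\ln N$.

Fix $n,d\ge2$ and $\alpha>0$. Assume that $n$-point rules $R_N$ with $N$ nodes satisfy

$$\|f-R_Nf\|_1\le CN^{-\alpha}\|f\|_{C^r},\qquad f\in C^r(\overline\Omega),$$

for infinitely many $N$. Set

$$h=N^{-1/d},\qquad\Lambda=\ln(1/h),\qquad\eta=d\alpha/n,$$

so that $N^{-\alpha}=h^{\eta n}$. From now on $N$ is large. The constants $c,C>0$ and the terms $\mathcal O(1)$ may depend on all fixed parameters, but not on $N$, $x$ or the positions of the nodes.

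For a polynomial $P(x)=\sum c_\beta x^\beta$ of any degree, put $\|P\|_*=\sum2^{|\beta|}|c_\beta|$. This norm is submultiplicative and dominates the maximum norm on $\overline\Omega$.

**Lemma 2.** *There are a linear form $\ell(x)=x_1+tx_2+\dots+t^{d-1}x_d$ with $t\in\{1,\dots,nd\}$, a number $z_0$, and a set $B\subset(0,1)^{d-1}$ of measure at least $c$, with the following property. For $w\in B$, the point $x=x(w)$ defined by $\ell(x)=z_0$ and $(x_2,\dots,x_d)=w$ lies in $\Omega$ and satisfies*

$$|x-y_\nu(x)|_\infty\ge h/4,\qquad|\ell(y_\nu(x))-z_0|\ge ch,\qquad\nu=1,\dots,n, \tag{15}$$

$$|P(x)|\le Ch^{\eta n}\|P\|_*\quad\text{whenever }P(y_1(x))=\dots=P(y_n(x))=0. \tag{16}$$

*Proof.* Write $e_\beta(x)=x^\beta$ and $\Phi=\sum_\beta2^{-|\beta|}|e_\beta-R_Ne_\beta|$. Since $\|e_\beta\|_{C^r}\le C(1+|\beta|)^r$, we have $\|\Phi\|_1\le Ch^{\eta n}$. Moreover, $|P-R_NP|\le\|P\|_*\Phi$ for every polynomial $P$. Hence (16) holds for all $x$ outside a set of measure $\frac14$.

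The first inequality in (15) fails on a set of measure at most $N(h/2)^d\le\frac14$. So both properties hold on a set of measure at least $\frac12$.

Any $d$ of the $nd$ candidate forms $\ell$ are linearly independent. Consequently, for a suitable $c$ and any $v\ne0$, at most $d-1$ of them satisfy $|\ell(v)|<c|v|_\infty$. For each $x$ in the above set, some form therefore satisfies $|\ell(y_\nu(x)-x)|\ge ch/4$ for all $\nu$. One form serves on a set of measure at least $1/(2nd)$. Fubini's theorem in the coordinates $(\ell(x),x_2,\dots,x_d)$ now gives $z_0$ and $B$. □

For $w\in B$, $x=x(w)$ and $T\subset\{1,\dots,n\}$, define

$$\rho_w(T)=\frac1\Lambda\inf\Big\{\ln\frac{\|P\|_*}{|P(x)|}:\ P(x)\ne0,\ \ P(y_\nu(x))=0\text{ for all }\nu\in T\Big\}.$$

Every polynomial that vanishes at the nodes indexed by $T$ thus satisfies $|P(x)|\le h^{\rho_w(T)}\|P\|_*$.

**Lemma 3.** *We have $\eta\le1$. Suppose further that $0<\theta\le\frac18$, that $\eta\ge1/(2\ln n)$, and that $n$ exceeds a bound depending only on $\theta$. If $w\in B$ and $T$ is a uniformly random subset of size $s\in[n^\theta,\theta n]$, then*

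$$\rho_w(T)\ge(1-2\theta)\eta s \tag{17}$$

*with probability at least $1-\theta$.*

*Proof.* The function $\rho=\rho_w$ is nonnegative and monotone. By multiplying polynomials we see that it is subadditive:

$$\rho(T\cup T')\le\rho(T)+\rho(T').$$

Testing with the coordinates of $z\mapsto z-y_\nu(x)$ and using (15) gives $\rho(\{\nu\})\le1+(\ln12)/\Lambda\le2$. On the other hand, (16) gives $\rho(\{1,\dots,n\})\ge\eta n-\mathcal O(1/\Lambda)$. Letting $N\to\infty$ shows that $\eta\le1$.

Cover $\{1,\dots,n\}$ by $\lceil n/s\rceil\le(1+\theta)n/s$ sets of size $s$, and apply a uniformly random permutation. By subadditivity,

$$\mathbb E\rho(T)\ge\frac{s\,(\eta n-\mathcal O(1/\Lambda))}{(1+\theta)n}\ge(1-\theta)\eta s.$$

Exchanging one element of $T$ changes $\rho(T)$ by at most $2$. Reveal the elements of $T$ one at a time. The conditional distributions for two values of the next element are coupled by a transposition, so the resulting martingale has increments of modulus at most $2$. Hence $\operatorname{Var}\rho(T)\le4s$. By Chebyshev's inequality, (17) fails with probability at most

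$$\frac4{\theta^2\eta^2s}\le\frac{16\ln^2n}{\theta^2n^\theta}\le\theta.\qquad\square$$

Let $U_j$ be the space of polynomials of degree at most $j$ in $w=(x_2,\dots,x_d)$, with the inner product in which the monomials are orthonormal. The next lemma uses a polynomial analogue of the Blaschke–Potapov products of tangential interpolation.

**Lemma 4.** *Let $1\le\mu\le M=\dim U_j$, and let $v_1,\dots,v_s\in\overline\Omega$ satisfy $|\ell(v_i)-z_0|\ge ch$. Then there are orthonormal $p_1,\dots,p_{M-\mu+1}\in U_j$, and polynomials $P_l$ on $\mathbb R^d$ vanishing at $v_1,\dots,v_s$, such that*

$$P_l=p_l\ \text{ on }\{\ell=z_0\},\qquad\|P_l\|_*\le Ch^{-s/\mu},\qquad l=1,\dots,M-\mu+1.$$

*Proof.* Let $z_i=\ell(v_i)$, and let $w_i$ consist of the last $d-1$ coordinates of $v_i$. Define operators on $U_j$, depending polynomially on $z$, by $\Theta_0(z)=\mathrm{Id}$ and

$$\Theta_i(z)=\Theta_{i-1}(z)\big(\mathrm{Id}-\pi_i+(z-z_i)\pi_i\big),\qquad i=1,\dots,s.$$

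Here $\pi_i$ is an orthogonal projection of rank one, chosen so that the functional $u\mapsto(\Theta_{i-1}(z_i)u)(w_i)$ vanishes on its kernel. Then $(\Theta_i(z_i)u)(w_i)=0$ for all $u$, and further factors on the right preserve this property. So $\Theta=\Theta_s$ satisfies

$$(\Theta(z_i)u)(w_i)=0\quad(u\in U_j,\ 1\le i\le s),\qquad\det\Theta(z)=\prod_{i=1}^s(z-z_i).$$

The coefficients of $\Theta$ are bounded by $C$. The singular values $\tau_1\ge\dots\ge\tau_M$ of $\Theta(z_0)$ are therefore at most $C$, while their product is at least $ch^s$. It follows that $\tau_{M-\mu+1}\ge ch^{s/\mu}$. Choose orthonormal systems $(u_l)$ and $(p_l)$ with $\Theta(z_0)u_l=\tau_lp_l$. The polynomials

$$P_l(x)=\tau_l^{-1}\big(\Theta(\ell(x))u_l\big)(x_2,\dots,x_d)$$

have the required properties. □

We also need a standard covering estimate, whose proof we include. A *$\delta$-cube* is a cell of the uniform grid of mesh size $\delta$ in $\mathbb R^{d-1}$.

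**Lemma 5.** *Let $P\in U_j$ have norm one, let $A>0$, and let $0<\delta\le1$. The set $Z=\{w\in[0,1]^{d-1}:|P(w)|\le A\delta^j\}$ meets at most $C\delta^{2-d}$ of the $\delta$-cubes, where $C$ depends only on $A$, $j$ and $d$.*

*Proof.* We may assume that $\delta$ is small. At each point of $[0,1]^{d-1}$, some derivative of $P$ of order at most $j$ has modulus at least $c$. At $w\in Z$ this derivative has positive order, and so

$$K=\max_{1\le|\beta|\le j}\delta^{|\beta|}|\partial^\beta P(w)|\ge c\delta^j,\qquad|P(w)|\le CK.$$

Write a maximizing derivative as $\partial_lq$, where $q=\partial^\beta P$. By Taylor's formula, on a ball of radius $c\delta$ about $w$ we have

$$\delta^{|\beta|+1}|\partial_lq|\ge K/2,\qquad\delta^{|\beta|}|q|\le CK.$$

Thus $|q|<C\delta|\partial_lq|$ on this ball.

On a line parallel to the $l$-th axis, the partial fraction expansion of $q'/q$ shows that this inequality can hold only within distance $Cj\delta$ of one of at most $j$ complex zeros. There are boundedly many pairs $(\beta,l)$. Hence the $c\delta$-neighbourhood of $Z$ has measure at most $C\delta$, and the assertion follows by comparing volumes. □

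*Proof of Theorem 4.* Both bounds hold if $\eta<1/(2\ln n)$, so assume the contrary. Fix $0<\theta\le\frac18$ and $\zeta>1$, and let $n$ exceed a bound depending only on $\theta$ and $\zeta$. Put $\mu=\lceil1/(\theta\eta)\rceil$. We treat two choices of a degree $j$ and a codimension $d_0$ together:

- (a) $j$ is the least positive integer with $\dim U_j\ge\mu$, and $d_0=1$;
- (b) provided that $d>\mu$, we take $j=1$ and $d_0=d-\mu$.

*Step 1: a subset of the nodes localizes $w$.* Let $n^\theta\le s\le\theta n$ and $|T|=s$, and put

$$\delta=h^{(1-3\theta)\eta s/j}.$$

For $w\in B$, apply Lemma 4 to the nodes $y_\nu(x(w))$, $\nu\in T$. We fix one choice of the polynomials for each possible tuple of nodes, so that the $p_l$ depend on $w$ only through this tuple. If (17) holds, then

$$|p_l(w)|=|P_l(x(w))|\le Ch^{(1-2\theta)\eta s-s/\mu}\le C\delta^j\quad\text{for all }l. \tag{18}$$

In case (b), $\dim U_1=d$, and the span of $p_1,\dots,p_{d-\mu+1}$ contains $d-\mu$ orthonormal homogeneous linear forms. Each has modulus at most $C\delta$ at $w$. In case (a), Lemma 5 applies to $p_1$. In both cases, (18) confines $w$ to a family of at most $C\delta^{d_0-(d-1)}$ of the $\delta$-cubes, and this family is determined by the nodes indexed by $T$.

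*Step 2: information.* Let $W$ be uniformly distributed on $B$. Put $Y_\nu=y_\nu(x(W))$ and $Y_T=(Y_\nu)_{\nu\in T}$, and let $V$ be the $\delta$-cube containing $W$. We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information, with natural logarithms. Since $B$ has measure at least $c$,

$$\mathsf H(V)=(d-1)\ln(1/\delta)+\mathcal O(1).$$

For fixed $T$, let $\varepsilon_T$ be the probability that (17) fails at $W$. Conditioning on whether it fails, we obtain from Step 1

$$\mathsf H(V\mid Y_T)\le\big(d-1-(1-\varepsilon_T)d_0\big)\ln(1/\delta)+\mathcal O(1).$$

By Lemma 3, the average of $\varepsilon_T$ over $|T|=s$ is at most $\theta$. Hence the average $\mathsf I_s$ of $\mathsf I(V;Y_T)$ over these sets satisfies

$$\mathsf I_s\ge(1-\theta)d_0\ln(1/\delta)-\mathcal O(1). \tag{19}$$

*Step 3: summation over scales.* Let $A_i$ and $A_i^V$ be the averages over $|T|=i$ of $\mathsf H(Y_T)/i$ and $\mathsf H(Y_T\mid V)/i$, respectively. Han's inequality [10] states that $A_i$ is nonincreasing in $i$. Applying it to the conditional distributions shows the same for $A_i^V$. Moreover,

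$$0\le A_i\le A_1\le\ln N=d\Lambda.$$

For $s\le s'\le n$,

$$A_{s'}\le\frac{\mathsf H(V)}{s'}+A^V_{s'}\le\frac{\mathsf H(V)}{s'}+A_s^V=\frac{\mathsf H(V)}{s'}+A_s-\frac{\mathsf I_s}s.$$

If $s'\ge\zeta s$, then (19) and the definition of $\delta$ give

$$A_s-A_{s'}\ge\frac{(1-3\theta)\eta}j\Big((1-\theta)d_0-\frac{d-1}\zeta\Big)\Lambda-\mathcal O(1). \tag{20}$$

Let $s_0=\lceil n^\theta\rceil$ and $s_{i+1}=\lceil\zeta s_i\rceil$. For large $n$, at least $(1-2\theta)\ln n/\ln\zeta$ consecutive pairs $(s_i,s_{i+1})$ lie in $[n^\theta,\theta n]$. We sum (20) over these pairs, divide by $\Lambda$ and let $N\to\infty$. This yields

$$(1-2\theta)(1-3\theta)\,\frac\eta j\Big((1-\theta)d_0-\frac{d-1}\zeta\Big)\frac{\ln n}{\ln\zeta}\le d. \tag{21}$$

*Step 4: choice of parameters.* For (13), use case (a) with $\theta=\frac18$ and $\zeta=4d$. The large bracket in (21) is then at least $\frac58$. Since $\mu\le9/\eta$ and $\dim U_j\ge j^{d-1}/(d-1)!$, we have $j\le C_d\,\eta^{-1/(d-1)}$. Hence

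$$\eta^{d/(d-1)}\le C_d/\ln n.$$

As $\alpha=\eta n/d$, this proves (13) once $n$ exceeds a bound depending only on $d$. The remaining values of $n$ are covered by $\eta\le1$.

For (14), fix $\zeta>1$, and take $\theta$ so small that $(1-\theta)^2>1/\zeta$. Since $d/\ln n\to\infty$, eventually

$$\mu\le1+\frac{2\ln n}\theta\le\theta d.$$

Case (b) then applies with $d_0\ge(1-\theta)d$. The lower bound on $n$ needed for (21) does not depend on $d$, and we obtain

$$\eta\ln n\le\frac{\ln\zeta}{(1-2\theta)(1-3\theta)\big((1-\theta)^2-1/\zeta\big)}.$$

The right-hand side tends to $1$ if we let first $\theta\to0$ and then $\zeta\to1$. This proves (14). □
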